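\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\grow}{\ensuremath{\mathrm{GROW}}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\meanspace}{\mathtt{M}}
\newcommand{\ntest}{n_{\mathrm{test}}}
\newcommand{\ngrow}{n_{\mathrm{grow}}}

\title{Growth-Optimal E-Variables and a dimension-free extension of the Chernoff--Stein Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the worst-case optimal growth rate (GROW) of e-variables with the minimax error of tests, for i.i.d.\ data and arbitrary composite null and alternative hypotheses whose likelihood ratios are at most $e^B$. These include alternatives that `surround' the null, in any finite or infinite dimension. We show that the sample size at which GROW reaches $\log(1/\alpha)$, and the smallest sample size at which some level-$\alpha$ test has a prescribed power, agree up to a factor $1+O(\sqrt{(1+B)/\log(1/\alpha)})$. The implied constant depends on the power alone, and the order of the error is optimal. If only a R\'enyi divergence of order above one is bounded, the result holds with $B$ logarithmic in the sample size. The main tool is a sharp inequality by which minimax R\'enyi divergences of different orders can be exchanged for one another at the price of a change in sample size.
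\end{abstract}

\section{Introduction}
The GROW criterion of \citet{GHK} selects the e-variable with the largest worst-case expected logarithm, or \emph{e-power}. Its usual motivation comes from betting and optional continuation, and one would like to know what it says about error probabilities. \citet{GHB} study this for a simple null and alternatives given by a set of $d$-dimensional means. If that set is convex, GROW is $n$ times a minimum KL divergence $\underline D$, which is the exponent in the Csisz\'ar--Sanov--Chernoff (CSC) bound \citep{Csiszar}. If the set \emph{surrounds} the null, GROW is no longer additive in $n$. For the complement of a fixed KL ball they find
\begin{equation}\label{eq:ghb}
\grow_n=n\underline D-\frac{d-1}{2}\log n+O(1),
\end{equation}
and a probability bound with the same exponent. Their analysis does not cover balls that shrink with $n$, or dimensions that grow. There the cost of not knowing the alternative can cancel almost all of $n\underline D$, as it typically does in high-dimensional and nonparametric testing. In this paper we show that GROW is the exponent of the optimal error probability in these cases too, provided that it is read at a slightly different sample size. The null may be composite as well.

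Formally, $X_1,X_2,\ldots$ are i.i.d.\ with values in a measurable space $\cX$. The hypotheses $\cH_0$ and $\cH_1$ are nonempty sets of distributions for one outcome. All their members have densities, written in lower case, relative to one $\sigma$-finite measure. A test on $n$ outcomes is a measurable $\tau:\cX^n\to[0,1]$. It has \emph{level} $\alpha$ if $\E_{P^n}[\tau]\le\alpha$ for all $P\in\cH_0$, and \emph{power} $1-\beta$ if $\E_{Q^n}[\tau]\ge1-\beta$ for all $Q\in\cH_1$. For $0<\beta<1$ we set
\[
L_n(\beta):=\sup\{\log(1/\alpha):\text{ some test on $n$ outcomes has level $\alpha$ and power $1-\beta$}\}.
\]
The optimal level is attained, since the tests form a weak$^*$ compact set.

Section~\ref{sec:known} collects standard relations between $\grow_n$, $L_n$ and R\'enyi divergences, and reviews earlier work. The new results start in Section~\ref{sec:main}. Theorem~\ref{thm:renyi} there compares minimax R\'enyi divergences of any two orders, with the best possible constant. From it we obtain our main result, Theorem~\ref{thm:stein}: if $q\le e^Bp$ for all $P\in\cH_0$ and $Q\in\cH_1$, then for all $m>n$,
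\[
L_n(\beta)\le\grow_m+\Delta\log\frac{e}{1-\beta},\qquad
\grow_n\le L_m(\beta)+\Delta\log\frac{e}{\beta},\qquad
\Delta=\frac{2(1+B)m}{m-n}.
\]
So power implies e-power and e-power implies power. For a fixed ratio $m/n$, the loss is an additive constant that does not depend on $n$, on the dimension, or on the shape of the hypotheses.

In Section~\ref{sec:size} we deduce that the two criteria ask for the same sample size as $\alpha\to0$, uniformly over all these problems. We also show that, for a simple null, a quadratic minimization determines $\grow_n$ up to a constant factor in $n$. Section~\ref{sec:proof} proves the lemma behind Theorem~\ref{thm:renyi}, and Section~\ref{sec:discuss} states what remains open.

\subsection{Background on GROW e-variables}
\begin{definition}
An \emph{e-variable} on $n$ outcomes is a measurable $S:\cX^n\to[0,\infty]$ with $\E_{P^n}[S]\le1$ for all $P\in\cH_0$. We let
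\[
\grow_n:=\sup_S\ \inf_{Q\in\cH_1}\E_{Q^n}[\log S],
\]
where $S$ ranges over these e-variables, and an expectation is $-\infty$ if its negative part diverges.
\end{definition}

Throughout, $\conv$ denotes the set of finite mixtures. We write $\bar P$ for an element of $\conv\{P^n:P\in\cH_0\}$ and $\bar Q$ for an element of $\conv\{Q^n:Q\in\cH_1\}$. The R\'enyi divergence of order $a>0$ is $D_a(Q\|P)=\frac1{a-1}\log\int q^ap^{1-a}$, and $D_1$ is the KL divergence. It is nondecreasing in $a$, satisfies the data processing inequality, and is lower semicontinuous in $(Q,P)$ under total variation convergence \citep{vEH}. The \emph{minimax R\'enyi divergence} is
\[
G_n(a):=\inf_{\bar P,\bar Q}D_a(\bar Q\|\bar P).
\]

\subsection{The R\^ole of the Likelihood Ratio}
We need to limit the evidence that a single outcome can carry. Example~\ref{ex:rare} shows that some such restriction is necessary.

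\paragraph{Condition LR:} One of the following holds for all $P\in\cH_0$ and $Q\in\cH_1$:
\begin{itemize}
\item[(a)] $q\le e^Bp$, for a constant $B>0$;
\item[(b)] $D_{1+\eta}(Q\|P)\le K$, for constants $0<\eta\le1$ and $K<\infty$.
\end{itemize}
In case (b) we put
\[
B_m:=3K+\frac4\eta\log\frac{3m}{\eta},\qquad\text{so that }B_m\ge\max\{K,4/\eta\}.
\]
Case (a) implies case (b) with $\eta=1$ and $K=B$, but it gives better results. The function $(p,q)\mapsto q^{1+\eta}p^{-\eta}$ is jointly convex. Hence both conditions extend to $P\in\conv\cH_0$ and $Q\in\conv\cH_1$, and on $n$ outcomes
\begin{equation}\label{eq:crude}
D_a(\bar Q\|\bar P)\le nK\qquad\text{for all }a\le1+\eta.
\end{equation}

\begin{example}\label{ex:expfam}
As in \citet{GHB}, let $\cH_0=\{P_0\}$, and let $\cH_1$ be the members of the exponential family generated by $P_0$ with mean in a set $\meanspace_1$. Suppose their natural parameters lie in a compact subset of the interior of the parameter space. Then LR(b) holds for small $\eta$, and LR(a) holds if the sufficient statistic is bounded. For the Gaussian location family, with $\meanspace_1$ the boundary of the KL ball of radius $\underline D$, we can take $\eta=1$ and $K=2\underline D$ in every dimension. Condition LR(a) also covers every pair of nonparametric hypotheses whose densities lie between two positive constants.
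\end{example}

\section{Growth Rate, R\'enyi Divergence and Power}\label{sec:known}
The following facts are obtained by standard arguments. Versions of (i) are due to \citet{GHK} and \citet{RLRR}, and the minimax argument for (iii) goes back to \citet{Kraft}.

\begin{proposition}\label{prop:basic}{\bf [Duality and monotonicity]}
Under Condition LR:
\begin{itemize}
\item[(i)] $\grow_n=G_n(1)$. In particular $0\le\grow_n\le nK$.
\item[(ii)] $\grow_m\ge\frac mn\grow_n$ for $m\ge n\ge1$.
\item[(iii)] For $0<a<1<b$,
\[
G_n(a)-\frac a{1-a}\log\frac1\beta\ \le\ L_n(\beta)\ \le\ G_n(b)+\frac b{b-1}\log\frac1{1-\beta}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
We use the minimax theorem of \citet{Sion}: $\max_x\inf_y\Psi=\inf_y\max_x\Psi$ if the real function $\Psi$ is concave and upper semicontinuous in $x$ on a compact convex set, and convex and lower semicontinuous in $y$ on a convex set.

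(i) For an e-variable $S$, Jensen's inequality gives $\E_{\bar Q}[\log S]\le D_1(\bar Q\|\bar P)$. So $\grow_n\le G_n(1)$. For the converse, fix $0<\varepsilon<1$ and consider
\[
\Psi(S;\bar P,\bar Q)=\E_{\bar Q}[\log S]-\E_{\bar P}[S]+1
\]
on the weak$^*$ compact set $\{\varepsilon\le S\le1/\varepsilon\}$. It is concave and upper semicontinuous in $S$, because $\E_{\bar Q}[\log S]=\inf_T\E_{\bar Q}[S/T+\log T-1]$, with $T$ ranging over the same set. Given $(\bar P,\bar Q)$, let $S$ be $M=\bar q/\bar p$ clipped to $[\varepsilon,1/\varepsilon]$. Then $\E_{\bar P}[S]\le1+\varepsilon$ and $\log S\ge\log M-(\varepsilon M)^\eta/\eta$. By \eqref{eq:crude},
\[
\Psi(S;\bar P,\bar Q)\ge G_n(1)-\varepsilon-\varepsilon^\eta e^{\eta nK}/\eta.
\]
By the minimax theorem, a single $S$ satisfies this bound for all $(\bar P,\bar Q)$. Since $\log x\le x-1$, the e-variable $S/\sup_P\E_{P^n}[S]$ has worst-case e-power at least the right-hand side. Now let $\varepsilon\to0$.

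(ii) Let $I_1,\ldots,I_m$ be the cyclic windows of length $n$ in $\{1,\ldots,m\}$, so that each index lies in $n$ windows. For independent outcomes and $S\ge0$, the generalized H\"older inequality of \citet{Finner} states that $\E\prod_jS(X_{I_j})^{1/n}\le\prod_j(\E S(X_{I_j}))^{1/n}$. So if $S$ is an e-variable, then so is $\prod_jS(X_{I_j})^{1/n}$, and its e-power is $m/n$ times that of $S$.

(iii) For a test of level $\alpha$ and power $1-\beta$, H\"older's inequality gives $1-\beta\le\E_{\bar P}[M\tau]\le(\E_{\bar P}[M^b])^{1/b}\alpha^{1-1/b}$. This is the upper bound. For the lower bound, the minimax theorem gives
\[
\min_\tau\sup_{\bar P,\bar Q}\Big(\frac\beta\alpha\E_{\bar P}[\tau]+\E_{\bar Q}[1-\tau]\Big)
=\sup_{\bar P,\bar Q}\int\min\Big\{\frac\beta\alpha\bar p,\bar q\Big\}
\le\Big(\frac\beta\alpha\Big)^{1-a}e^{-(1-a)G_n(a)}.
\]
If $\log\frac1\alpha=G_n(a)-\frac a{1-a}\log\frac1\beta$, the last expression equals $\beta$. The minimizing test then has level $\alpha$ and power $1-\beta$.
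\end{proof}

For simple hypotheses $G_n(a)=nD_a(Q\|P)$. Dividing (iii) by $n$, and letting $n\to\infty$ and then $a,b\to1$, gives the Chernoff--Stein lemma \citep{Chernoff}. In general, what remains is to show that $G_n(a)$ changes little as $a$ passes through $1$. Composite Stein lemmas \citep{Hoeffding,TH,Lami} identify the limit of $L_n(\beta)/n$ under structural assumptions such as a finite alphabet, with errors that depend on the problem. Recent work on e-values also takes limits for a fixed problem: \citet{RRa} characterize the limiting growth rate, and \citet{RRb} turn optimal sequential tests into log-optimal e-processes. \citet{Forre} compares e-power with the Type-II error of test supermartingales under a given alternative.

Much less seems to be known uniformly over problems. A nontrivial test exists exactly when a bounded e-variable has positive worst-case e-power \citep[proof of Corollary 3.7]{RLRR}. Data processing gives $\grow_n\ge(1-\beta)L_n(\beta)-\log2$, which loses a constant factor. The closest earlier results are the blowing-up lemma \citep{AGK} and its sharpening through reverse hypercontractivity by \citet{LvHV}. For a simple null and bounded likelihood ratios, their method gives
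\begin{equation}\label{eq:sqrt}
L_n(\beta)\le\grow_n+O(\sqrt n).
\end{equation}
For surrounding alternatives the error in \eqref{eq:sqrt} can be far larger than both quantities being compared.

\begin{example}\label{ex:uniform}
Let $P_0$ be uniform on an even number $k$ of letters, and take densities relative to $P_0$. For $0<\varepsilon\le1$ let $\cH_1=\{Q:q\le2,\ \E_{P_0}[(q-1)^2]\ge\varepsilon^2\}$. The prior of \citet{Paninski} puts $q=1\pm\varepsilon$ on the two letters of each of $k/2$ pairs, with independent signs. It gives
\[
\grow_n\le G_n(2)\le\tfrac k2\log\cosh(2n\varepsilon^2/k)\le n^2\varepsilon^4/k.
\]
To reach $\grow_n\ge\ell$ we therefore need $n\ge\sqrt{k\ell}$. If $k\gg\ell^3$, then $\sqrt n\gg\ell$, and \eqref{eq:sqrt} is uninformative. The results below apply with $B=\log2$, for all $k$ and $\varepsilon$.
\end{example}

\section{Arbitrary $\cH_0$ and $\cH_1$}\label{sec:main}
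\subsection{Exchanging order for sample size}
At a fixed $n$, the function $G_n(a)$ can rise very steeply near $a=1$ (see Example~\ref{ex:many}). We show that any such rise is undone by discarding a small fraction of the data.

To vary the sample size continuously, we add a symbol $*$ to $\cX$ and write $P_\rho=\rho P+(1-\rho)\delta_*$. Under $P_\rho^m$, each of $m$ outcomes is retained with probability $\rho$ and erased otherwise. Let $G_{m,\rho}(a)$ be the quantity $G_m(a)$ for the hypotheses $\{P_\rho:P\in\cH_0\}$ and $\{Q_\rho:Q\in\cH_1\}$. These inherit Condition LR. For $r>0$ define
\[
\phi_a(r):=\frac{r^a-1-a(r-1)}{a-1},\qquad\phi_1(r):=r\log r-r+1,\qquad\dot\phi_a(r):=\frac{\partial}{\partial a}\phi_a(r).
\]

\begin{theorem}\label{thm:renyi}{\bf [Comparison of minimax R\'enyi divergences]}
Let $m\ge1$ and $0<a<b$.
\begin{itemize}
\item[(i)] Under LR(a), put $\kappa(a,b):=\phi_b(e^B)/\phi_a(e^B)$. Then $1<\kappa(a,b)\le\frac bae^{B(b-a)}$, and
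\[
G_{m,\rho}(b)\le G_m(a)\qquad\text{for }\rho=1/\kappa(a,b).
\]
For every larger $\rho$ there is a problem satisfying LR(a) for which this fails.
\item[(ii)] Under LR(b), if $1-\eta/4\le a<b\le1+\eta/4$, then
\[
G_{m,\rho}(b)\le G_m(a)+b-a\qquad\text{for }\rho=\tfrac abe^{-B_m(b-a)}.
\]
\end{itemize}
\end{theorem}

For a single pair of distributions, $\kappa(a,b)$ is the usual constant in comparisons of $f$-divergences under a bounded likelihood ratio \citep{SV}. Part (i) says that the same constant works for any two hypotheses, although their mixtures are not product measures.

\begin{proof}
Call a problem \emph{regular} if $\cH_0$ and $\cH_1$ are finite and all densities, relative to some probability measure, lie between two positive constants. We use the following lemma, which is proved in Section~\ref{sec:proof}.

\begin{lemma}\label{lem:flow}
Consider a regular problem. Let $c:[a,b]\to[0,\infty)$ be continuous and let $\varepsilon\ge0$. Suppose that for all $s\in[a,b]$, $P\in\conv\cH_0$ and $Q\in\conv\cH_1$, with $r=q/p$,
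\begin{equation}\label{eq:local}
\E_P[\dot\phi_s(r)]\le c(s)\,\E_P[\phi_s(r)]+\varepsilon\,\E_P[r^s].
\end{equation}
Then $G_{m,\rho}(b)\le G_m(a)+m\varepsilon(b-a)$ for $\rho=\exp(-\int_a^bc(s)\,ds)$.
\end{lemma}

\emph{Reduction to regular problems.}
Each $G$ is an infimum over finite mixtures, so we may take $\cH_0$ and $\cH_1$ finite. Let $\pi$ be the average of all their members, and replace each member $P$ of either hypothesis by $(1-t)P+t\pi$, where $0<t<1$. The new problem is regular, with densities taken relative to $\pi$. By convexity it satisfies Condition LR with the same constants. By data processing, its value of $G_{m,\rho}(s)$ is at most the original one. As $t\to0$ this value converges to the original one, by compactness of the set of mixture weights and lower semicontinuity of $D_s$. So it suffices to treat regular problems.

\emph{Part (i).} We have $\phi_s(1)=\phi_s'(1)=0$ and $\phi_s''(u)=su^{s-2}$. Hence
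\[
\phi_s(r)=\int_1^r(r-u)\,su^{s-2}\,du,\qquad
\dot\phi_s(r)=\int_1^r(r-u)\,su^{s-2}\Big(\frac1s+\log u\Big)du.
\]
For $r\ne1$, the ratio $\dot\phi_s(r)/\phi_s(r)$ is therefore $1/s$ plus a weighted mean of $\log u$, over $u$ between $1$ and $r$. This mean is negative if $r<1$, and lies in $[0,\log r]$ if $r>1$. It is nondecreasing in $r>1$, because for $1<r<r'$ the ratio of weights $(r-u)_+/(r'-u)$ is nonincreasing in $u\in(1,r')$. Thus, with $c(s):=\partial_s\log\phi_s(e^B)$,
\begin{equation}\label{eq:pointwise}
\dot\phi_s(r)\le c(s)\phi_s(r)\quad\text{for }0<r\le e^B,\qquad\text{and}\qquad\frac1s\le c(s)\le\frac1s+B.
\end{equation}
Since $\exp\int_a^bc=\kappa(a,b)$, this gives the bounds on $\kappa$. Lemma~\ref{lem:flow} with $\varepsilon=0$ gives the inequality.

For sharpness, let $\cH_0=\{\mathrm{Bernoulli}(\zeta)\}$ and $\cH_1=\{\mathrm{Bernoulli}(e^B\zeta)\}$. As $\zeta\to0$ we have $\E_P[\phi_s(r)]=\zeta\phi_s(e^B)+O(\zeta^2)$, and hence $G_{m,\rho}(s)\sim m\rho\zeta\phi_s(e^B)$. So $G_{m,\rho}(b)/G_m(a)\to\rho\kappa(a,b)$.

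\emph{Part (ii).} Write $B=B_m$ and let $|s-1|\le\eta/4$. Direct calculation gives
\begin{equation}\label{eq:dot}
\dot\phi_s(r)=r\int_0^{\log r}ve^{(s-1)v}\,dv,\qquad\text{so that}\qquad(s-1)^2\dot\phi_s(r)=r\,\phi_1(r^{s-1}).
\end{equation}
If $u=\log r>B$, it follows that
\[
\dot\phi_s(r)\le\tfrac12ru^2e^{\eta u/4}\le r^{1+\eta}e^{-\eta B/2}\cdot\tfrac12u^2e^{-\eta u/4}\le9\eta^{-2}e^{-\eta B/2}\,r^{1+\eta}.
\]
Also $\E_P[r^s]=e^{(s-1)D_s(Q\|P)}\ge e^{-\eta K/4}$. By LR(b) and the definition of $B_m$,
\[
\E_P[\dot\phi_s(r)\mathbf 1_{r>e^B}]\le9\eta^{-2}e^{\eta K-\eta B/2}=m^{-2}e^{-\eta K/2}\le m^{-1}\E_P[r^s].
\]
On $\{r\le e^B\}$ we use \eqref{eq:pointwise}. So \eqref{eq:local} holds with $c(s)=1/s+B$ and $\varepsilon=1/m$, and Lemma~\ref{lem:flow} gives the result.
\end{proof}

\subsection{Chernoff--Stein Theorem for arbitrary $\cH_0$ and $\cH_1$}

\begin{theorem}\label{thm:stein}{\bf [Power $\Leftrightarrow$ e-power]}
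Let $m>n\ge1$ and $0<\beta<1$. Assume LR(a), or assume LR(b) and put $B=B_m$. Then, with $\Delta:=2(1+B)m/(m-n)$,
\begin{align}
L_n(\beta)&\le\grow_m+\Delta\log\frac e{1-\beta},\label{eq:converse}\\
\grow_n&\le L_m(\beta)+\Delta\log\frac e\beta.\label{eq:achieve}
\end{align}
\end{theorem}

\begin{proof}
Suppose that one of $a<b$ equals $1$ and that $b-a\le1/(1+B)$. Under LR(b) we have $1/(1+B)\le\eta/4\le1/4$. So under either condition, Theorem~\ref{thm:renyi} supplies a $\rho$ with
\begin{equation}\label{eq:use}
\rho\ge\tfrac abe^{-B(b-a)}\qquad\text{and}\qquad G_{m,\rho}(b)\le G_m(a)+\tfrac14.
\end{equation}
Write $k=m-n$, and let $N\sim\mathrm{Bin}(m,\rho)$ be the number of retained outcomes.

For \eqref{eq:converse}, take $a=1$ and $b=1+\lambda$ with $\lambda=2/\Delta<1$. Then $\rho\ge e^{-\lambda(1+B)}=e^{-k/m}\ge n/m$. A binomial distribution with integer mean has that mean as a median \citep{KB}, so $N\ge n$ with probability at least $1/2$. Take an optimal test on $n$ outcomes. Apply it to the first $n$ retained outcomes if $N\ge n$, and accept the null otherwise. This gives a test for the erased data with level $e^{-L_n(\beta)}$ and power $(1-\beta)/2$. By Proposition~\ref{prop:basic}(iii), then \eqref{eq:use} and Proposition~\ref{prop:basic}(i),
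\[
L_n(\beta)\le G_{m,\rho}(b)+\Big(1+\frac1\lambda\Big)\log\frac2{1-\beta}\le\grow_m+\frac14+\Delta\log\frac2{1-\beta}.
\]
Since $\Delta\ge2$, we have $\Delta(1-\log2)\ge1/4$, and \eqref{eq:converse} follows.

For \eqref{eq:achieve}, take $b=1$ and $a=1-\lambda$ with $\lambda=1/\Delta$. Then $\rho\ge1-\lambda(1+B)=1-k/(2m)$. So $m-N$ has mean and variance at most $k/2$, and Chebyshev's inequality gives $\Pr(N<n)\le2/k$. The erasure pattern is independent of the outcomes, and has the same law under all hypotheses. The chain rule for KL divergence and Proposition~\ref{prop:basic}(i)--(ii) therefore give
\[
G_{m,\rho}(1)\ge\E[\grow_N]\ge(1-2/k)\,\grow_n\ge\grow_n-2nB/k,
\]
where $\grow_0=0$. By Proposition~\ref{prop:basic}(iii) and \eqref{eq:use},
\[
L_m(\beta)\ge G_m(a)-\Delta\log\frac1\beta\ge\grow_n-\frac{2nB}k-\frac14-\Delta\log\frac1\beta.
\]
Finally, $2nB/k+1/4\le\Delta$.
\end{proof}

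In the setting of Example~\ref{ex:expfam}, Theorem~\ref{thm:stein} is a two-sided counterpart of the CSC bound. Consider the (randomized) events that have probability at least $1/2$ under every member of $\cH_1$. On $n$ outcomes, each of them has $P_0$-probability at least $e^{-\grow_m-2\Delta}$. On $m$ outcomes, one of them has $P_0$-probability at most $e^{-\grow_n+2\Delta}$. No regret term appears, and $\meanspace_1$ and $d$ may change with $n$.

The theorem also contains \eqref{eq:sqrt}. Under LR(a), the chain rule gives $\grow_m\le\grow_n+(m-n)B$, and it remains to take $m-n=\lceil\sqrt n\rceil$. The next example shows that the change of sample size cannot be avoided, and that the order $m/(m-n)$ of the error in \eqref{eq:achieve} is attained.

\begin{example}\label{ex:many}{\bf [E-power without power at the same sample size]}
Let $P_0$ be uniform on $\{0,1\}^d$. Under $Q_j$, $j=1,\ldots,d$, the coordinates are independent, the $j$th is $\mathrm{Bernoulli}(3/4)$, and the others are fair. Thus $B=\log(3/2)$. Put $D=D_1(Q_1\|P_0)$ and $d=\lceil e^{nD}\rceil$. Let $M_j$ be the likelihood ratio of $Q_j$ on the whole sample, and $M=d^{-1}\sum_jM_j$.

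By symmetry and convexity, the uniform prior attains $G_n(1)$. Since $x\log(1/x)\le1/e$, the central limit theorem gives, for some $c>0$ and all large $n$,
\[
\grow_n=\E_{Q_1^n}[\log M]\ge\E_{Q_1^n}\big[(\log(M_1/d))_+\big]-1/e\ge c\sqrt n.
\]
Now use $m=n+\lceil\sqrt n\rceil$ outcomes. By the central limit theorem, $Q_1^m(M_1\le d)$ converges to some $\theta>0$. Under $Q_1^m$ the sum $d^{-1}\sum_{j\ge2}M_j$ has mean at most $1$. So there is a constant $T$ such that, for large $n$, the event $\{M\le T\}$ has probability at least $\theta/2$ under the uniform mixture. A test with power $1-\theta/4$ must then have level at least $\theta/(4T)$. Hence $L_n(\theta/4)\le L_m(\theta/4)=O(1)$, whereas $\grow_n$ is at least of order $\sqrt n\sim m/(m-n)$.
\end{example}

\section{Asymptotic expression of the sample size}\label{sec:size}
Fix $0<\alpha,\beta<1$, write $\ell=\log(1/\alpha)$, and define
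\[
\ntest:=\min\{n\ge1:L_n(\beta)\ge\ell\},\qquad\ngrow:=\min\{n\ge1:\grow_n\ge\ell\}.
\]
The first is the minimax sample size of the testing problem. The second is the sample size at which some e-variable is expected, on the logarithmic scale, to reach $1/\alpha$.

\begin{theorem}\label{thm:size}{\bf [GROW determines the minimax sample size]}
Suppose that $n:=\min\{\ntest,\ngrow\}$ is finite. Assume LR(a), or assume LR(b) and put $B=B_{2n}$. Let
\[
\delta:=\sqrt{\frac{2(1+B)}{\log(1/\alpha)}\,\log\frac e{\min\{\beta,1-\beta\}}}.
\]
If $\delta\le1/4$, then
\[
\frac1{1+4\delta}\le\frac{\ntest}{\ngrow}\le1+4\delta.
\]
\end{theorem}

\begin{proof}
We first check that $n$ is large enough to absorb rounding. If $n=\ngrow$, then $\ell\le nB$. If $n=\ntest$, Proposition~\ref{prop:basic}(iii) with $b=1+\eta$, together with \eqref{eq:crude}, gives $\ell\le nB+\delta^2\ell$. So $nB\ge15\ell/16$ in both cases. Since $\delta^2\ell\ge2(1+\log2)B$, we get
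\begin{equation}\label{eq:round}
1\le n\delta^2/3\le n\delta/12.
\end{equation}
For sample sizes $n'<m'\le2n$ with $m'\ge(1+\delta)n'$, both error terms in Theorem~\ref{thm:stein} are at most $\delta^2\ell\,(1+1/\delta)=(\delta+\delta^2)\ell$.

Suppose $n=\ngrow$. Put $n_1=\lceil(1+2\delta)n\rceil$ and $m=\lceil(1+\delta)n_1\rceil$. By \eqref{eq:round}, $m\le(1+3.5\delta)n+2.25\le(1+4\delta)n\le2n$. Proposition~\ref{prop:basic}(ii) gives $\grow_{n_1}\ge(1+2\delta)\ell$, and then \eqref{eq:achieve} gives $L_m(\beta)\ge\ell$. So $\ntest\le m$.

Suppose $n=\ntest$. Put $n_1=\lceil(1+\delta)n\rceil$ and $m=\lceil n_1/(1-\delta-\delta^2)\rceil$. By \eqref{eq:round}, $m\le(1+3.3\delta)n+2.5\le(1+4\delta)n\le2n$. Inequality \eqref{eq:converse} gives $\grow_{n_1}\ge(1-\delta-\delta^2)\ell$, and then Proposition~\ref{prop:basic}(ii) gives $\grow_m\ge\ell$. So $\ngrow\le m$.
\end{proof}

Since $\ngrow$ does not involve $\beta$, there is a consequence that does not mention e-values. \emph{As $\alpha\to0$, the minimax sample sizes for power $1\%$ and for power $99\%$ have ratio tending to one, uniformly over all problems that satisfy LR(a) with $B=o(\log(1/\alpha))$.} Leading constants for the sample size at small error probabilities have been obtained for particular problems, such as uniformity testing \citep{GP}. Under its conditions, Theorem~\ref{thm:size} reduces the leading constant at fixed power to the minimization of a KL divergence.

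\begin{example}\label{ex:rare}{\bf [The order of $\delta$ is optimal]}
Test $\mathrm{Bernoulli}(\zeta)$ against $\mathrm{Bernoulli}(e^B\zeta)$, and measure the sample size by $t=ne^B\zeta$. As $\zeta\to0$, the number of ones becomes Poisson, with mean $te^{-B}$ under the null and $t$ under the alternative. Also $\grow_n\to t(B-1+e^{-B})$.

Now fix an integer $j\ge1$, put $\ell=(j-\frac12)B$, and let $B\to\infty$. Then $\ngrow$ corresponds to $t\to j-\frac12$. Under the null, at least $j$ ones occur with probability of order $e^{-jB}\ll\alpha$, and exactly $j-1$ ones with probability of order $e^{-(j-1)B}\gg\alpha$. So the power of the Neyman--Pearson test tends to $\Pr(\mathrm{Poisson}(t)\ge j)$, and $\ntest$ corresponds to the $(1-\beta)$-quantile of the $\mathrm{Gamma}(j,1)$ distribution. With $z_{1-\beta}$ the standard normal quantile, the limiting ratio is
\[
\ntest/\ngrow=1+z_{1-\beta}\,j^{-1/2}+O(1/j).
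\]
Here $\delta$ is of order $j^{-1/2}$, so the error in Theorem~\ref{thm:size} has the right order for every $\beta\ne1/2$. For $j=1$ the limiting ratio is $2\log(1/\beta)$, which can be any positive number. Thus the conclusion fails when one outcome can supply all the required evidence.
\end{example}

\paragraph{Computing GROW up to a constant factor in $n$}
For a simple null $P_0$, write $\langle Q,Q'\rangle=\int qq'/p_0$. In an exponential family with normalizer $Z$, this equals $Z(\theta+\theta')/(Z(\theta)Z(\theta'))$. The divergence of order two is a quadratic minimization over finitely supported priors $W$ on $\cH_1$:
\[
G_n(2)=\log\inf_W\sum_{Q,Q'}W(Q)W(Q')\langle Q,Q'\rangle^n.
\]
It is the best bound obtainable by the second moment method \citep{IS}. Theorem~\ref{thm:renyi} shows that this bound is always attained, up to a factor in the sample size that depends only on $B$.

\begin{proposition}\label{prop:second}
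Let $\cH_0=\{P_0\}$, assume LR(a), and put $R=e^B$. Then
\begin{align*}
\grow_n\le G_n(2)&\le\grow_m&&\text{if }\ m\ge\frac{(R-1)^2}{R\log R-R+1}\,n,\\
L_n(\beta)-2\log\tfrac1{1-\beta}\le G_n(2)&\le L_m(\beta)+\log\tfrac1\beta&&\text{if }\ m\ge(1+\sqrt R)^2\,n.
\end{align*}
\end{proposition}

\begin{proof}
Fix $W$, and let $z_j=\sum W(Q)W(Q')\langle Q,Q'\rangle^j$ for $j\ge0$. This sequence is convex and has $z_0=1\le z_1$, so it is nondecreasing. For the erased data, the second moment of the likelihood ratio is $\E[z_N]$ with $N\sim\mathrm{Bin}(m,\rho)$. By Jensen's inequality this is at least $z_n$ when $m\rho\ge n$. Theorem~\ref{thm:renyi}(i) now gives $G_n(2)\le G_m(a)$ whenever $a<2$ and $m\ge\kappa(a,2)n$. The two factors in the statement are $\kappa(1,2)$ and $\kappa(\frac12,2)$. All four inequalities follow from Proposition~\ref{prop:basic} and $G_n(1)\le G_n(2)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:flow} and further discussion of Theorem~\ref{thm:renyi}}\label{sec:proof}
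We first recall an entropy inequality. For a positive function $f$, let $\Ent(f)=\E[f\log f]-\E[f]\log\E[f]$. Suppose that $Y_1,\ldots,Y_m$ are independent, and that $f$ and $f_1,\ldots,f_m$ are functions of them, bounded between positive constants. If each $f_i$ does not depend on $Y_i$, then
\begin{equation}\label{eq:lsi}
\Ent(f)\le\sum_{i=1}^m\E\big[f_i\,\phi_1(f/f_i)\big].
\end{equation}
This is the modified logarithmic Sobolev inequality of \citet[Theorem 6.6]{BLM}. It combines the subadditivity of entropy with the formula $\Ent(f)=\inf_{t>0}\E[t\,\phi_1(f/t)]$.

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
For a pair of priors $w=(W_0,W_1)$, let $\bar P=\sum_PW_0(P)P_\rho^m$ and $\bar Q=\sum_QW_1(Q)Q_\rho^m$. Their likelihood ratio at $y\in(\cX\cup\{*\})^m$ is
\[
M(y)=\frac{\sum_QW_1(Q)\prod_{i:y_i\ne*}q(y_i)}{\sum_PW_0(P)\prod_{i:y_i\ne*}p(y_i)},
\]
which does not depend on $\rho$. Put
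\[
f=M^{s-1},\qquad Z=\E_{\bar P}[M^s]=\E_{\bar Q}[f],\qquad F(s,\rho,w)=D_s(\bar Q\|\bar P)=\frac{\log Z}{s-1}.
\]
By regularity, we may differentiate $Z$ under the integral in all its arguments. Since $Z=1$ at $s=1$, the function $F$ is jointly continuous, also at $s=1$. For $s\ne1$,
\begin{equation}\label{eq:ds}
\partial_sF=\frac{\Ent_{\bar Q}(f)}{(s-1)^2Z}.
\end{equation}
Fix $s\ne1$ and $\rho$, and let $w$ minimize $F(s,\rho,\cdot)$. We will show that at this $w$,
\begin{equation}\label{eq:key}
\partial_sF\le c(s)\,\rho\,\partial_\rho F+m\varepsilon.
\end{equation}

\emph{Step 1: the optimal prior is an equalizer.}
The derivative of $Z$ with respect to $W_1(Q)$ is $s\,\E_{Q_\rho^m}[f]$. Mass can be moved in either direction between two points in the support of $W_1$, and $Z$ is extremal at $w$. So $\E_{Q_\rho^m}[f]$ takes the same value for all $Q$ in the support. That value must be $Z$. Consequently
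\begin{equation}\label{eq:equalizer}
\Ent_{\bar Q}(f)=\sum_QW_1(Q)\Ent_{Q_\rho^m}(f).
\end{equation}
Each $Q_\rho^m$ is a product measure. Apply \eqref{eq:lsi} to it, with $f_i(y)$ the value of $f$ after $y_i$ is replaced by $*$. Summing over $Q$ and using symmetry in the coordinates,
\begin{equation}\label{eq:ent}
\Ent_{\bar Q}(f)\le m\,\E_{\bar Q}\big[f_m\,\phi_1(f/f_m)\big].
\end{equation}

\emph{Step 2: both derivatives involve the same predictive distributions.}
Let $M'=M(Y_1,\ldots,Y_{m-1},*)$ be the likelihood ratio of the first $m-1$ coordinates. Given these coordinates, and given $Y_m\ne*$, let $\hat P$ and $\hat Q$ be the laws of $Y_m$ under $\bar P$ and $\bar Q$. They are posterior mixtures, so $\hat P\in\conv\cH_0$ and $\hat Q\in\conv\cH_1$. With $r=\hat q/\hat p$, we have $M=M'\,r(Y_m)$ if $Y_m\ne*$, and $M=M'$ otherwise. Since $\phi_1(1)=0$,
\[
\E_{\bar Q}\big[f_m\phi_1(f/f_m)\big]
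=\rho\,\E_{\bar Q}\Big[(M')^{s-1}\,\E_{\hat Q}[\phi_1(r^{s-1})]\Big]
=\rho\,\E_{\bar P}\Big[(M')^{s}\,\E_{\hat P}[r\,\phi_1(r^{s-1})]\Big].
\]
Combining this with \eqref{eq:dot}, \eqref{eq:ds} and \eqref{eq:ent} gives
\begin{equation}\label{eq:dsbound}
\partial_sF\le\frac{m\rho}Z\,\E_{\bar P}\Big[(M')^s\,\E_{\hat P}[\dot\phi_s(r)]\Big].
\end{equation}
Next, conditioning on whether $Y_m$ is erased,
\begin{equation}\label{eq:split}
Z=(1-\rho)\,\E_{\bar P}[(M')^s]+\rho\,\E_{\bar P}\Big[(M')^s\,\E_{\hat P}[r^s]\Big].
\end{equation}
If each coordinate is given its own retention probability, then $Z$ is symmetric in these probabilities and affine in each. So $\partial_\rho Z$ is $m$ times the second expectation in \eqref{eq:split} minus $m$ times the first. As $\E_{\hat P}[r]=1$, we have $\E_{\hat P}[r^s]-1=(s-1)\E_{\hat P}[\phi_s(r)]$. Hence
\begin{equation}\label{eq:drho}
\partial_\rho F=\frac mZ\,\E_{\bar P}\Big[(M')^s\,\E_{\hat P}[\phi_s(r)]\Big].
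\end{equation}
Now insert assumption \eqref{eq:local}, for the pair $(\hat P,\hat Q)$, into \eqref{eq:dsbound}. By \eqref{eq:drho}, its first term contributes $c(s)\rho\,\partial_\rho F$. By \eqref{eq:split}, its second term contributes at most $m\varepsilon$. This proves \eqref{eq:key}.

\emph{Step 3: integration.}
Let $\rho(s)=\exp(-\int_a^sc)$, so that $\rho'(s)=-c(s)\rho(s)$. Define
\[
g(s):=G_{m,\rho(s)}(s)=\min_wF(s,\rho(s),w).
\]
This function is continuous, since $w$ ranges over a compact set. Fix $s\in[a,b)\setminus\{1\}$ and a minimizer $w$ at $s$. For $h>0$ we have $g(s+h)\le F(s+h,\rho(s+h),w)$, so by \eqref{eq:key},
\[
\limsup_{h\downarrow0}\frac{g(s+h)-g(s)}h\le\partial_sF-c(s)\rho(s)\,\partial_\rho F\le m\varepsilon.
\]
Thus $g$ is continuous, and its upper right derivative is at most $m\varepsilon$ except possibly at one point. It follows that $g(b)\le g(a)+m\varepsilon(b-a)$. Since $g(a)=G_m(a)$, the lemma is proved.
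\end{proof}

\paragraph{Why the prior must be optimal}
Theorem~\ref{thm:renyi} is false for a fixed pair of priors. Take $\bar P=P^m$ and $\bar Q=\frac12P^m+\frac12Q^m$ with $Q\ne P$. For $a<1$ we have $D_a(\bar Q\|\bar P)\le\frac a{1-a}\log2$ for all $m$. Yet the KL divergence grows linearly in $m$ at every fixed retention probability. The reason is that the logarithm of $M$ fluctuates \emph{between} the components of the mixture, which no inequality for product measures can control. At the optimal prior, \eqref{eq:equalizer} shows that this part of the entropy vanishes. For KL divergence the equalizer property is classical, and \citet[Theorem 3]{GHB} use it to identify the GROW e-variable for $d=1$. Here it allows us to use the optimal prior without identifying it.

The other ingredients have their own history. Moving an exponent and a noise parameter together, under a logarithmic Sobolev inequality, is the argument by which \citet{Gross} proved hypercontractivity. Differentiating in an erasure probability is a standard route to threshold theorems, for example in coding theory \citep{TZ}. The new step is to apply these arguments to the minimax divergence through \eqref{eq:equalizer}. The two derivatives \eqref{eq:dsbound} and \eqref{eq:drho} can then be compared one outcome at a time.

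\section{Discussion, Conclusion, Future Work}\label{sec:discuss}
Under Condition LR, the worst-case optimal growth rate and the optimal Type-I error exponent determine each other, up to a small relative change in sample size. This holds for arbitrary composite hypotheses, including those for which an expansion such as \eqref{eq:ghb} is unavailable. It gives the GROW criterion a justification in terms of error probabilities: at small levels, planning a study by e-power and planning it by minimax power lead to the same sample size.

There are limits to what we have shown. We have not identified the GROW e-variable. The test in \eqref{eq:achieve} comes from a minimax argument at an order slightly below one, and we do not claim that thresholding the GROW e-variable itself does as well. Theorems~\ref{thm:renyi} and~\ref{thm:stein} hold at all sample sizes, but the constants in Theorem~\ref{thm:size} are not optimized, and it is informative only for small $\alpha$.

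Two questions seem natural. First, Condition LR excludes alternatives that extend arbitrarily far from the null, although distant alternatives are often the easiest to detect. Example~\ref{ex:rare} shows that the condition cannot simply be dropped, but the proof uses it only for the predictive distributions of optimal priors. It would be useful to have a checkable condition of that weaker kind. Second, all our statements concern a fixed sample size. We do not know whether an equally uniform statement links anytime-valid tests with e-processes.

\end{document}
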